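# Fixed-Width Neural Networks Perform Sufficient Dimension Reduction Only Below Depth $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Yu (2025) proved that a rank-regularized ReLU network of fixed width and suitable depth, fitted by least squares, recovers the central mean subspace in its first layer. We determine how far this result extends. Consistency holds throughout their model if and only if the depth $L$ tends to infinity and $L=o(\sqrt n)$. Beyond this threshold, every global minimizer can select a direction orthogonal to the true subspace. Below it, for a bounded response, an $\alpha$-Hölder link of $d$ indices and quadratic sharpness, the worst-case error of the first layer has exact order $L^{-2\alpha/d}+L/\sqrt n$. No choice of depth improves on $n^{-\alpha/(2\alpha+d)}$, although a simple difference-based estimator is polynomially more accurate. The main mechanism is that the first layer turns towards directions along which the noise is cheaper to memorize.

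## 1 Introduction

A feedforward network sees its input only through its first weight matrix. When this matrix has rank $d$, the network can be written as
$$
f(x)=\phi_L\circ\sigma\circ\phi_{L-1}\circ\cdots\circ\sigma\circ\phi_0(B^\top x),\tag{1}
$$
where $B\in\mathbb R^{p\times d}$, the $\phi_i$ are affine, and $\sigma(t)=\max(t,0)$ acts elementwise. It is tempting to read the columns of a fitted $B$ as the features that matter.

Sufficient dimension reduction (SDR) makes this reading precise. Suppose that
$$
y=f_0(B_0^\top x)+\epsilon,\qquad \mathbb E(\epsilon|x)=0,\qquad \mathrm{Var}(\epsilon|x)=\nu^2>0.\tag{2}
$$
Under an identifiability condition, $B_0$ spans the central mean subspace (Cook and Li 2002). Under additional conditions, several methods estimate this subspace at the rate $n^{-1/2}$ (Hristache et al. 2001; Dalalyan, Juditsky, and Spokoiny 2008; Yuan et al. 2023).

Kapla, Fertl, and Bura (2022) proposed estimating the subspace by fitting (1). Xu and Yu (2025) showed that the population minimizer is unbiased in the limit of large networks. They also proved consistency of least squares for an $\alpha$-Hölder link, bounded width and depth of order $n^{d/(2d+8\alpha)}$. Tang and Li (2024) bounded the prediction error of a related bottleneck network.

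For prediction, deep networks attain the rate $n^{-\alpha/(2\alpha+d)}$ of Stone (1982) up to logarithms (Kohler and Langer 2021; Yang 2024). Narrow networks of depth about $\sqrt n$ can also memorize $n$ labels (Vardi, Yehudai, and Shamir 2022; Yang and Yang 2026). Neither fact gives a lower bound for the first layer, because a network may fit the link badly and still find the right subspace. Such a bound requires showing that a wrong first layer fits the data strictly better than all nearly correct ones. We know of no earlier result of this kind for this estimator.

A toy example shows how this can happen. Suppose that the mean of $y$ depends on $x_1$ alone, and that the noise is small except on a thin slab, where it consists of rare large spikes with the same variance. Let the normal of the slab be slightly tilted away from the first axis. A network that projects onto this normal sees the spikes packed into a short interval and can store each with a bounded number of bits. A network that projects onto the first axis sees them scattered among many ordinary observations. Least squares therefore prefers the tilted direction.

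We turn this observation and two related constructions into three results: the exact order of the population bias, a necessary and sufficient condition for consistency, and the exact order of the estimation error at each depth. The upper bounds use familiar arguments. The contribution lies in the matching lower bounds and counterexamples.

Throughout, $\Pi_B$ is the column space of $B$, $\pi_B$ is the projection onto it, and $\Psi_d=\{B\in\mathbb R^{p\times d}:B^\top B=I_d\}$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $e_j$ for the coordinate vectors, and $m(x)=f_0(B_0^\top x)$.

## 2 Theoretical Justifications

### 2.1 Population-Level Bias

Fix $1\le d<p$, $\alpha\in(0,1]$, $\lambda>0$, $R\ge1$, and any width $M\ge M_0(d)$, where $M_0(d)$ is a sufficiently large constant. The covariates lie in $\mathcal X=\{x\in[0,1]^p:\|x\|_2\le1\}$, and $B_0\in\Psi_d$.

Let $\mathcal F_L$ consist of the networks (1) with $B\in\Psi_d$, with $L$ hidden layers of width $M$, and with $\sup_{\mathcal X}|f|\le R$. Write $\mathcal T(f)=B$. These classes increase with $L$. As in Xu and Yu (2025), we assess $B$ through
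$$
D(B)=\min_{Q^\top Q=I_d}\|B_0-BQ\|_2,\qquad \Delta(B)=\mathbb E\{\mathrm{Var}[m(x)|B^\top x]\}.
$$
If $\vartheta$ is the largest principal angle between $\Pi_B$ and $\Pi_{B_0}$, then $D(B)=2\sin(\vartheta/2)\le\sqrt2$ and $\|\pi_B-\pi_{B_0}\|_2=\sin\vartheta$.

**Assumption 1 (Smoothness).** On $[-1,1]^d$, we have $|f_0|\le R$ and $|f_0(s)-f_0(t)|\le\lambda\|s-t\|_2^\alpha$.

**Assumption 2 (Sharpness).** For every $\delta>0$, $\inf\{\Delta(B):D(B)>\delta\}>0$.

**Assumption 3 (Quantitative version).** We have $|y|\le1$ and $\Delta(B)\ge\kappa D(B)^2$ for all $B\in\Psi_d$.

The first two assumptions are those of Xu and Yu. A rate requires a quantitative form of the second, and quadratic growth is what a nondegenerate piecewise smooth link produces. We fix any sufficiently small $\kappa>0$ and let $\mathcal P$ be the set of distributions satisfying (2) and Assumptions 1 and 3.

The positive constants $c,C$ below depend only on the fixed parameters. In all our examples, $x$ has a density on a ball that lies between $1/2$ and $3/2$ times the uniform density.

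**Theorem 1.** *Let $L\ge1$, and consider the networks $f\in\mathcal F_L$ whose risk $\mathbb E[y-f(x)]^2$ is within $cL^{-4\alpha/d}$ of its infimum. Under every $P\in\mathcal P$, they all satisfy $D(\mathcal T(f))\le CL^{-2\alpha/d}$. Under some $P\in\mathcal P$, they all satisfy*
$$
D(\mathcal T(f))\ge cL^{-2\alpha/d}.
$$

Population-level unbiasedness thus holds only in the limit. At finite depth, the full order of the approximation error can pass into the first layer.

### 2.2 Sample Estimation Consistency

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(x,y)$. A least squares minimum need not be attained. We therefore call $f\in\mathcal F_L$ a *solution* if $n^{-1}\sum_i[Y_i-f(X_i)]^2$ is within $1/n$ of its infimum. Let $\underline D_{n,L}$ and $\overline D_{n,L}$ be the infimum and supremum of $D(\mathcal T(f))$ over all solutions.

**Theorem 2.**

*(a) The convergence $\overline D_{n,L_n}\to0$ in probability holds for every distribution satisfying (2) and Assumptions 1 and 2 if and only if*
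$$
L_n\to\infty\quad\text{and}\quad L_n/\sqrt n\to0.
$$

*(b) For every $\tau>0$ there is a distribution with uniform covariates on a ball, a piecewise linear link and $B_0=(e_1,\dots,e_d)$, satisfying (2), Assumption 1, and Assumption 3 for some $\kappa>0$, for which the following holds with probability tending to one. For all $L\ge\tau\sqrt n$, some $f\in\mathcal F_L$ has zero training error and satisfies*
$$
e_p\in\Pi_{\mathcal T(f)},\qquad D(\mathcal T(f))=\sqrt2.\tag{3}
$$
*For all $\tau\sqrt n\le L\le cn$, every exact least squares minimizer satisfies (3).*

The threshold depends on neither $\alpha$ nor $d$, and the exponential moment assumed by Xu and Yu is not needed. In part (b), neither the conditional mean nor the conditional variance involves $x_p$. Yet for $d=1$, the fitted first layer is exactly $\pm e_p$.

### 2.3 Sample Estimation Rates

Put $r_{n,L}=L^{-2\alpha/d}+L/\sqrt n$.

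**Theorem 3.** *Each of the following conclusions holds with probability $1-o(1)$ as $n\to\infty$, where the $o(1)$ is uniform in $L$ and $P$.*

*(a) Under every $P\in\mathcal P$, we have $\overline D_{n,L}\le Cr_{n,L}$ for all $L\le\sqrt n$.*

*(b) For each $L$ there is $P\in\mathcal P$, not depending on $n$, under which $\underline D_{n,L}\ge cr_{n,L}$, provided that $L\le c\sqrt n$.*

*(c) There is a single $P\in\mathcal P$, with uniform covariates on a ball and $m\in\mathcal F_1$, under which*
$$
cL/\sqrt n\le\underline D_{n,L}\le\overline D_{n,L}\le CL/\sqrt n\quad\text{for all }(\log n)^2\le L\le c\sqrt n.
$$

*(d) For each $n$ there is $P\in\mathcal P$ under which*
$$
\min_{L\le c\sqrt n}\underline D_{n,L}\ge cn^{-\alpha/(2\alpha+d)}.
$$

At the depth used by Xu and Yu, the worst-case error is therefore of exact order $n^{-\alpha/(4\alpha+d)}$. The best depth is of order $n^{d/(2d+4\alpha)}$ and gives $n^{-\alpha/(2\alpha+d)}$. Part (c) shows that excess depth harms the first layer even when there is no approximation error. Part (d) covers every data-driven choice of $L\le c\sqrt n$, including cross validation, and even a choice made with knowledge of $B_0$.

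The following benchmark shows that this limit belongs to the estimator rather than to the model. It uses difference-based variance estimation in the spirit of Rice (1984), and we make no claim that it is optimal.

**Proposition 1.** *Let $\gamma=\min\{2\alpha/(4\alpha+d),\alpha/d\}$, which exceeds $\alpha/(2\alpha+d)$. There is an estimator $\tilde B$ such that $D(\tilde B)\le Cn^{-\gamma}\sqrt{\log n}$ with probability $1-o(1)$, uniformly over $\mathcal P$.*

For a single index and a Lipschitz link, the exponent is $1/5$ at the depth of Xu and Yu, $1/3$ at the best depth, and $2/5$ for the benchmark.

## 3 Proofs

### 3.1 Preliminary Lemmas

We use four published results.

* **Sign patterns** (Warren 1968; see Goldberg and Jerrum 1995). A list of $J\ge s$ polynomials of degree at most $k$ in $s$ real variables has at most $(8ekJ/s)^s$ sign vectors in $\{-1,0,1\}^J$.
* **Uniform deviations** (Györfi et al. 2002, Theorem 9.1). Consider a class of $[0,K]$-valued functions and $N$ i.i.d. observations. The probability that some empirical mean deviates by more than $t$ is at most $8\mathcal N\exp\{-Nt^2/(128K^2)\}$, where $\mathcal N$ bounds the empirical $L^1$ covering numbers at radius $t/8$.
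* **Sparse encoding** (Siegel 2023, Theorem 14). If $1\le k\le N$, every vector in $\mathbb Z^N$ of $\ell^1$ norm at most $k$ equals $(g(1),\dots,g(N))$ for a ReLU network $g$ of width $17$ and depth at most $C\sqrt{k\{1+\log(N/k)\}}$.
* **Approximation** (Shen, Yang, and Zhang 2020, Theorem 1.1). For each integer $j\ge1$, an $\alpha$-Hölder function on $[0,1]^d$ with constant $\lambda$ is uniformly within $19\sqrt d\lambda j^{-2\alpha/d}$ of a ReLU network of width $3^{d+3}\max(d,2)$ and depth $12j+14+2d$.

Write $\mathcal E(f)=\mathbb E[f(x)-m(x)]^2$. Rescaling and clipping the last network, or using the zero function for small $L$, gives $f_L\in\mathcal F_L$ with
$$
\mathcal E(f_L)\le CL^{-4\alpha/d}.\tag{4}
$$
Since $f$ is a function of $\mathcal T(f)^\top x$, we always have
$$
\Delta(\mathcal T(f))\le\mathcal E(f).\tag{5}
$$

**Lemma 1.** *Let $0<t\le1/2$. For the maximum distance on any $N$ points of $\mathcal X$, every subset of $\mathcal F_L$ contains a $t$-net of log-cardinality at most $CL\{L+\log(N/t)\}$. For any probability measure $\mu$ on $\mathcal X$, the class $\mathcal F_L$ has a $t$-net in $L^2(\mu)$ of log-cardinality at most $CL\{L+\log(1/t)\}$.*

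*Proof.* We follow Goldberg and Jerrum. There are at most $CL$ parameters, including $B$. Fix an input and one of the $2^{ML}$ activation patterns. The preactivations and the output are then polynomials in the parameters, of degree at most $L+2$.

List all these preactivations, together with the outputs minus each multiple of $t$ in $[-R,R]$. The list has at most $CN2^{ML}(L+1/t)$ members. Its signs determine the actual activation patterns and the $N$ outputs up to $t$. The sign-pattern bound gives the first claim.

Now let $T\ge3$ networks be $t$-separated in $L^2(\mu)$. Any two differ by more than $t/2$ on a set of measure at least $ct^2$. By a union bound, some $\lceil Ct^{-2}\log T\rceil$ points separate all pairs by more than $t/2$. The first claim gives $\log T\le CL\{L+\log(1/t)+\log\log T\}$, which implies the second. ∎

For a reference function $m_*$, define the gain of $f$ by
$$
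\ell_f(x,y)=[y-m_*(x)]^2-[y-f(x)]^2,\qquad G_n(f)=\sum_{i=1}^n\ell_f(X_i,Y_i).
$$
The solutions are the networks whose gain is within $1$ of the supremum.

**Lemma 2.** *Suppose that $|y|,|m_*|\le1$, $L\le n$ and $\beta>0$. Let $\mathcal G\subset\mathcal F_L$ be a nonrandom set on which $\log\mathbb Ee^{\beta\ell_f}\le b$. For $n\ge n_0(\beta)$, with probability at least $1-n^{-2}$,*
$$
\beta\sup_{f\in\mathcal G}G_n(f)\le nb+C_0L(L+\log n).
$$
*The constant $C_0$ does not depend on $\beta$.*

*Proof.* We use a large ghost sample, as in Devroye (1982). Draw $N=n^5$ observations, with empirical measure $P_N$. The functions $e^{\beta\ell_f}$ lie between two positive constants depending on $\beta$, and they are Lipschitz in the value of $f$. Lemma 1 and the uniform deviation bound show that, outside an event of probability at most $8\exp(Cn^2-c_\beta n^3)$,
$$
P_Ne^{\beta\ell_f}\le(1+1/n)e^b\quad\text{for all }f\in\mathcal G.
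$$

Fix such a ghost sample. Choose an $n^{-2}$-net of $\mathcal G$ on it, of log-cardinality $H\le CL(L+\log n)$. Draw $n$ of its indices uniformly with replacement, and compute $G_n$ on the selected observations. By Markov's inequality and a union bound, with probability at least $1-n^{-3}$ every member of the net satisfies
$$
\beta G_n(f)\le nb+1+H+3\log n.
$$
Passing from the net to $\mathcal G$ costs at most $C\beta/n\le1$.

The selected indices are distinct with probability at least $1-n^{-3}$. Conditionally on this event, the selected observations form an i.i.d. sample from $P$. ∎

**Lemma 3.** *Let $1\le k\le N$ be integers and let $t_1,\dots,t_n\in\mathbb R$. Suppose that $|I|\le k$, and that each $i\in I$ satisfies $t_i\in[0,1]$ and $\min_{j\ne i}|t_i-t_j|\ge1/N$. There is a ReLU network $w:\mathbb R\to[0,1]$ with $w(t_i)=1\{i\in I\}$ for all $i$. Its width is bounded by an absolute constant, and its depth is at most*
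$$
C\{\sqrt{k\log(2N/k)}+\log N\}.
$$

*Proof.* Let $\Lambda(s)=\mathrm{dist}(s,\mathbb Z)$. On $[0,2^J]$, this function is computed by the successive folds $s\mapsto|s-2^{J-1}|,\dots,s\mapsto|s-1|$, followed by $\min(s,1-s)$.

Let $\bar t$ be $t$ clipped to $[-1,2]$, and put $s_j(t)=N(\bar t+2)+j/4$ for $j=0,1,2,3$. By sparse encoding, choose a network $g_j$ as follows. At an integer $l\in[1,4N]$, it equals $1$ if $s_j(t_i)\in[l+1/8,l+3/8]$ for some $i\in I$, and equals $0$ otherwise. Set
$$
w=\max_{0\le j\le3}\sigma\Big(\min\big\{1,\ 2-8\Lambda(s_j-1/4),\ g_j(s_j-\Lambda(s_j))\big\}\Big).
$$

The middle entry is positive only if $s_j\in(l,l+1/2)$ for an integer $l$, and then $s_j-\Lambda(s_j)=l$. Hence $w(t)>0$ forces $|t-t_i|<1/(2N)$ for some $i\in I$. Conversely, for $i\in I$, one of the four shifts puts the fractional part of $s_j(t_i)$ in $[1/8,3/8]$. This gives $w(t_i)=1$. ∎

All our examples use the following coordinates. Fix a ball in $\mathcal X$, and map it by translation and dilation onto $\{z:\|z\|_2\le1\}$. This change can be absorbed into $\phi_0$ and does not alter $B$. Let $\mu$ be the uniform law on the unit ball, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. Put
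$$
B_0=(e_1,\dots,e_d),\qquad u=B_0^\top z,\qquad v=z_p,\qquad m_0(z)=a\|u\|_1,
$$
where $a>0$ is small. Finally, let $\omega=1/(8\sqrt d)$ and $U=[\omega,2\omega]^d$.

**Lemma 4.** *If the law of $z$ is at least $\mu/2$, and $m=m_0$ whenever $u\notin U$, then $\Delta(B)\ge ca^2D(B)^2$.*

*Proof.* Choose a unit vector $w\perp\Pi_B$ with $\|B_0^\top w\|_2=\sin\vartheta\ge D(B)/\sqrt2$. Let $s\in\{-1,1\}^d$ contain the signs of $B_0^\top w$.

The ball of radius $\omega$ centered at $(4\omega s,0)$ lies in the unit ball and avoids $\{u\in U\}$. On it, $m$ is linear, with slope $a\|B_0^\top w\|_1$ along $w$. Every function of $B^\top z$ is constant along $w$. Integrating over chords parallel to $w$ shows that its mean squared distance from $m$ is at least $ca^2\|B_0^\top w\|_1^2$. ∎

### 3.2 Proof of Theorem 1

We construct distributions $P_q$, $q\in\mathbb N\cup\{\infty\}$, that will also serve for Theorem 3. The construction uses a large constant $\beta$, followed by small constants $\theta_0,\eta,\delta_0,a_1,c_1$. Each is chosen sufficiently small in terms of its predecessors, and none depends on $q,L,n$. In the estimates, $c,C$ are independent of these choices, and $C_\beta$ depends on them only through $\beta$. Set
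$$
a=\frac1{2\beta\sqrt d},\qquad \nu^2=\frac1{16\beta},\qquad\rho=a_1q^{-\alpha}.
$$
In particular, $|m_0|\le1/(2\beta)$ on the unit ball.

**A component that small networks cannot fit.** For finite $q$, divide $U$ into $q^d$ equal cubes $U_j$, and put
$$
\psi_j(u)=\min\Big\{1,\frac{q\,\mathrm{dist}(u,U_j^c)}{\eta^2\omega}\Big\},\qquad\xi=\sum_js_j\psi_j,\qquad s_j\in\{-1,1\}.
$$
Then $|\xi|\le1$ and $\|\xi^2-1_U\|\le C\eta$. We choose the signs so that
$$
|\langle\xi,f-m_0\rangle|\le\eta(\|f-m_0\|+\rho)\quad\text{for all }f\in\mathcal F_L,\ L\le c_1q^{d/2}.\tag{6}
$$

To see that this is possible, take independent uniform signs. The supports of the $\psi_j$ are essentially disjoint, so $\sum_j\langle\psi_j,h\rangle^2\le Cq^{-d}\|h\|^2$ for every $h$. Hoeffding's inequality gives
$$
\mathbb P\{|\langle\xi,h\rangle|>\eta\|h\|\}\le2e^{-c\eta^2q^d}.
$$
There is nothing to prove unless $L=\lfloor c_1q^{d/2}\rfloor\ge1$, in which case $q^d\ge c_1^{-2}$. By Lemma 1, $\mathcal F_L-m_0$ has an $\eta\rho/2$-net of log-cardinality at most $C(\eta,a_1)c_1q^d$. For small $c_1$, a union bound over this net yields (6).

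For $q=\infty$, set $\xi=0$ and $\rho=0$.

**The distribution.** Let $z$ have density $1+\xi(u)v/2$ with respect to $\mu$, and let $m=m_0+\rho\xi$. The density integrates to one by symmetry in $v$. Perturbing the design and the regression function with the same signs is a device from semiparametric lower bounds (Robins et al. 2009).

Let $\Theta=\{2^{-j}:j\in\mathbb N,\ 2^{-j}\le\theta_0\}$, and define the slabs
$$
S_\theta=\{z:\|z\|_2\le1/2,\ 0\le u_1+\theta v\le\theta^2\},\qquad S=\bigcup_{\theta\in\Theta}S_\theta.
$$
Given $z\notin S$, let $\epsilon=\pm\nu$ with equal probabilities. Given $z\in S$, let $\epsilon=\pm1/2$ with probability $2\nu^2$ each, and let $\epsilon=0$ otherwise. This defines $P_q$.

The noise has conditional mean $0$ and conditional variance $\nu^2$, and $|y|\le1$. The Hölder constant of the link is at most $C(a+a_1\eta^{-2})\le\lambda$. By Lemma 4, $P_q\in\mathcal P$ whenever $\kappa\le ca^2$. Under $P_q$, lower bounds are proved with the reference function $m_*=m_0$.

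The next lemma is the main estimate. It shows that a nearly correct first layer cannot isolate the slabs.

**Lemma 5.** *Let $f\in\mathcal F_L$ satisfy $D(\mathcal T(f))\le\delta\le\delta_0$. Under $P_q$,*
$$
\log\mathbb Ee^{\beta\ell_f}\le C_\beta(\rho^2+\delta^2).\tag{7}
$$
*If also $L\le c_1q^{d/2}$, then*
$$
\log\mathbb Ee^{\beta\ell_f}\le C_\beta(\eta\rho^2+\rho\delta+\delta^2).\tag{8}
$$

*Proof.* Write $B=\mathcal T(f)$ and $h=f-m_0$, so that $\ell_f=2(\epsilon+\rho\xi)h-h^2$.

*Step 1: the slabs as seen through $B$.* If $\theta\in\Theta$ and $\theta\ge4\delta$, then
$$
\|(I-\pi_B)(e_1+\theta e_p)\|_2\ge\theta-2\delta\ge\theta/2.
$$
Under $\mu$, the conditional law of $z$ given $B^\top z$ is uniform on a $(p-d)$-dimensional ball. If this ball meets $S_\theta$, its radius is at least $\sqrt3/2$, and the intersection lies in a strip of width $2\theta$. Thus $\mu(S_\theta|B^\top z)\le C\theta$.

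The slabs with $\theta<4\delta$ have total measure at most $C\delta^2$. Summing over $\Theta$, we find that every event $A$ determined by $B^\top z$ satisfies
$$
\mu(A\cap S)\le C\theta_0\mu(A)+C\delta^2.
$$
Take $A=\{|f|>1/\beta\}$. On $A$ we have $|h|\ge1/(2\beta)$, so
$$
\mu(A\cap S)\le C\theta_0\beta^2\|h\|^2+C\delta^2.\tag{9}
$$

*Step 2: the exponential moment.* Off $S$,
$$
\mathbb E(e^{2\beta\epsilon h}|z)=\cosh(2\beta\nu h)\le e^{\beta h^2/8}.
$$
On $S\setminus A$ we have $\beta|h|\le3/2$. Since $\cosh t\le1+t^2$ for $|t|\le3/2$,
$$
\mathbb E(e^{2\beta\epsilon h}|z)=1+4\nu^2\{\cosh(\beta h)-1\}\le e^{\beta h^2/4}.
$$
On $S\cap A$, we use $\ell_f\le(y-m_0)^2\le1$. Hence
$$
\mathbb Ee^{\beta\ell_f}\le\mathbb E\exp(2\beta\rho\xi h-\tfrac34\beta h^2)+\tfrac32e^\beta\mu(A\cap S).
$$
As $|h|\le R+1$ and $\beta\ge2$, Taylor's formula gives
$$
\begin{aligned}
\exp(2\beta\rho\xi h-\tfrac34\beta h^2)&\le e^{-3\beta h^2/4}+2\beta\rho\xi h+C_\beta\rho h^2\\
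&\le1-ch^2+2\beta\rho\xi h+C_\beta\rho h^2.
\end{aligned}
$$
Combining these bounds with (9), for small $\theta_0$ and $a_1$ we obtain
$$
\mathbb Ee^{\beta\ell_f}\le1-c\|h\|^2+2\beta\rho\,\mathbb E(\xi h)+C_\beta\delta^2.\tag{10}
$$
Since $|\mathbb E(\xi h)|\le C\|h\|$, maximizing over $\|h\|$ proves (7). It also proves (8) for $q=\infty$.

*Step 3: the correlation with $\xi$.* Let $q<\infty$ and $\varphi(z)=1_U(u)v$. We have
$$
\mathbb E(\xi h)=\langle\xi,h\rangle+\tfrac12\langle\xi^2v,h\rangle,\qquad\|\xi^2v-\varphi\|\le C\eta.
$$
Rotation through the principal angles gives an orthogonal matrix $O$ with $O\Pi_B=\Pi_{B_0}$ and $\|O-I\|_2\le\delta$.

By the symmetry of $\mu$, the function $\varphi\circ O$ is orthogonal to all functions of $B^\top z$, including $f-m_0\circ O$. Moreover, $|m_0\circ O-m_0|\le\delta$. Rotations act continuously on $L^2(\mu)$, so $\|\varphi-\varphi\circ O\|\le\eta$ if $\delta_0$ is small. Therefore
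$$
|\langle\varphi,h\rangle|\le\eta(\|h\|+\delta)+\delta.
$$
Together with (6), this gives $|\mathbb E(\xi h)|\le C\eta(\|h\|+\rho)+C\delta$. Substituting into (10) and maximizing over $\|h\|$ proves (8). ∎

**A tilted competitor.** For $0\le\theta\le\omega$, let
$$
m_\theta(z)=a\Big(|u_1+\theta v|+\sum_{j=2}^d|u_j|\Big).
$$
This function belongs to $\mathcal F_1$, with first layer spanned by $e_1+\theta e_p,e_2,\dots,e_d$. We have $|m_\theta-m_0|\le a\theta$ on the ball, and $m_\theta-m_0=a\theta v$ when $u\in U$.

For finite $q$, $\mathbb E(\xi v)=\frac12\int\xi^2v^2d\mu\ge c_2>0$, where $c_2$ does not depend on the constants of the construction. Thus, for every $q$,
$$
\mathbb E\ell_{m_\theta}\ge2c_2\rho a\theta-a^2\theta^2.\tag{11}
$$
Put $\theta_*=c_2\rho/(2a)$, which is at most $\omega$ for small $a_1$.

*Proof of Theorem 1.* The upper bound follows from (4), (5) and Assumption 3.

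For the lower bound, take $q=\lceil(L/c_1)^{2/d}\rceil$, so that $\rho$ has order $L^{-2\alpha/d}$. By (11), $\mathbb E\ell_{m_{\theta_*}}\ge3c_2^2\rho^2/4$. If $D(\mathcal T(f))\le\eta\rho$, then (8) and Jensen's inequality give
$$
\mathbb E\ell_f\le C_\beta\eta\rho^2\le c_2^2\rho^2/4.
$$
The risk of such an $f$ exceeds the infimum by at least $c_2^2\rho^2/2$. ∎

### 3.3 Proof of Theorem 2

*Proof of part (b).* This part uses a different distribution. Let $\nu>0$ be small, $a=\nu^2/(1+\sqrt d)$, and $z\sim\mu$. Put $s(z)=m_0(z)-av$, so that $|s|\le\nu^2$. Define
$$
y=av+K/2,\qquad K\in\{-1,0,1\},\qquad \mathbb P(K=\pm1|z)=2(\nu^2+s^2)\pm s.
$$
Then $\mathbb E(y|z)=m_0(z)$, $\mathrm{Var}(y|z)=\nu^2$ and $\mathbb P(K\ne0)\le5\nu^2$. Lemma 4 gives the required sharpness.

*Interpolation along $e_p$.* The variables $t_i=(v_i+1)/2$ have a bounded density on $[0,1]$. Define the level of $i$ as the least $j\ge0$ such that $\min_{l\ne i}|t_i-t_l|\ge2^{-j}/n$. With probability tending to one, all gaps exceed $n^{-3}$, so all levels are at most $J=\lceil2\log_2n\rceil$.

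The number of indices of level at least $j$ has mean at most $Cn2^{-j}$. It changes by at most an absolute constant when one observation is replaced. By the bounded differences inequality, with probability tending to one it is at most $Cn2^{-j}+n^{2/3}$ for all $j\le J$. We may also assume that at most $6\nu^2n$ of the $K_i$ are nonzero. Bounding a minimum by a geometric mean, we see that at most
$$
k_j=\lceil C\nu n2^{-j/2}+n^{2/3}\rceil
$$
indices of level $j$ have $K_i\ne0$.

Apply Lemma 3 with $N=n2^j$ to each level and each sign of $K_i$. Run the resulting networks one after another, carrying $v$ and a signed partial sum in four additional units. Add $av$ to half the final sum, and clip to $[-1,1]$. The result is a network of bounded width that depends only on $v$ and interpolates the sample. Since $\log(2n2^j/k_j)\le C\{j+\log(1/\nu)\}$, its depth is at most
$$
C\sqrt{n\nu\log(1/\nu)}+O(n^{1/3}\log^2n).
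$$
This is at most $\tau\sqrt n$ for small $\nu$ and large $n$. Any $B\in\Psi_d$ with first column $e_p$ serves as its first layer.

*No other first layer interpolates.* We count dimensions, in the spirit of Sontag (1997). For $L\le cn$, the number $n_{\rm par}$ of parameters, including all entries of $B$, is less than $n$. Let $\Omega\subset\mathbb R^{n_{\rm par}}$ be the open set on which $(B,e_p)$ has rank $d+1$.

Fix the values $K_i$ and an activation pattern at each observation. Interpolation implies
$$
(Bw_i-ae_p)^\top z_i+b_i=K_i/2,\qquad i=1,\dots,n,
$$
where $w_i\in\mathbb R^d$ and $b_i\in\mathbb R$ are polynomials in the parameters. On $\Omega$, each vector $Bw_i-ae_p$ is nonzero, and different equations involve different $z_i$. The equations therefore define a smooth submanifold of $\Omega\times\mathbb R^{np}$ of dimension $n_{\rm par}+np-n<np$, or the empty set. Its projection onto $\mathbb R^{np}$ is Lebesgue null.

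There are finitely many choices of labels, patterns and depths. Hence, almost surely, every interpolating network has $e_p\in\Pi_B$. Since $e_p\perp\Pi_{B_0}$, this gives (3). When an interpolating network exists, every exact minimizer interpolates. ∎

*Proof of part (a).* Suppose that $L_n=o(\sqrt n)$, and let $P_n$ be the empirical measure. We claim that
$$
\sup_{f\in\mathcal F_{L_n}}|(P_n-P)(f^2-2yf)|\to0\quad\text{in probability}.\tag{12}
$$
If $y$ is replaced by its clipped version $y_T\in[-T,T]$, this follows from Lemma 1 and the uniform deviation bound, because $L_n(L_n+\log n)=o(n)$. The replacement costs at most $2R(P_n+P)|y-y_T|$, whose expectation tends to zero as $T\to\infty$. This proves (12).

If also $L_n\to\infty$, then (4) and (12) show that $\mathcal E(f)\to0$ in probability, uniformly over solutions. Consistency follows from (5) and Assumption 2.

If $L_n$ does not tend to infinity, it is constant along a subsequence. There, (12) and Theorem 1 give inconsistency. If $L_n\ge\tau\sqrt n$ along a subsequence, part (b) gives inconsistency. ∎

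### 3.4 Proof of Theorem 3

The key comparison is between two dependences on $\beta$. By Lemmas 2 and 5, a nearly correct first layer gains at most order $L^2/\beta$ from the noise. We now show that a tilted one gains order $L^2/\log\beta$. Put
$$
V=n\rho^2+L^2.
$$

**Lemma 6.** *There is $c_*>0$, independent of the constants of the construction, and there is $c'>0$, such that the following holds under $P_q$ with probability $1-o(1)$, uniformly in $q$. For all $L\le c'\sqrt n$ with $V\ge(\log n)^3$,*
$$
\sup_{f\in\mathcal F_L}G_n(f)\ge c_*V/\log\beta.
$$

*Proof.* Let $\Theta_n=\{\theta\in\Theta:n\theta^2\ge\log n\}$. Since $|\ell_{m_\theta}|\le3a\theta$, Hoeffding's inequality gives
$$
G_n(m_\theta)\ge n\mathbb E\ell_{m_\theta}-6a\theta\sqrt{n\log n}
$$
with probability at least $1-n^{-2}$. By (11), with probability $1-o(1)$,
$$
G_n(m_\theta)\ge2n(c_2\rho a\theta-a^2\theta^2)-9\log n\quad\text{for all }\theta\in\Theta_n\cup\{\theta_*\}.\tag{13}
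$$
Taking $\theta=\theta_*$ gives the gain $c_2^2n\rho^2/2-9\log n$. This settles the case $n\rho^2\ge V/2$.

It remains to treat $L^2\ge V/2$. For $\theta\in\Theta_n$, put $t_i=u_{i1}+\theta v_i$. Call $i$ an *isolated spike* if
$$
z_i\in S_\theta,\qquad\epsilon_i=1/2,\qquad\min_{j\ne i}|t_i-t_j|\ge1/n.
$$
Let $N_\theta$ be the number of isolated spikes. The density of $t_i$ is at most $C$, and $\mathbb P(z\in S_\theta)\ge c\theta^2$. Hence
$$
\mathbb EN_\theta\ge cn\theta^2\nu^2(1-C/n)^{n-1}\ge2c_3n\theta^2/\beta,
$$
where $c_3\in(0,1)$ does not depend on $\beta$.

Replacing one observation changes $N_\theta$ by at most $3$. It has no effect unless the old or new value of $t_i$ lies in $[-1/n,\theta^2+1/n]$, which has probability at most $C\theta^2$. The Efron–Stein inequality gives $\mathrm{Var}(N_\theta)\le Cn\theta^2$. By Chebyshev's inequality and a geometric sum, with probability at least $1-C_\beta/\log n$,
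$$
N_\theta\ge c_3n\theta^2/\beta\quad\text{for all }\theta\in\Theta_n.
$$

Let $k=\lfloor c_4L^2/\log\beta\rfloor$, and choose the dyadic number $\theta$ with
$$
\beta k/c_3\le n\theta^2<4\beta k/c_3.
$$
For small $c'$ and large $n$, we have $\theta\in\Theta_n$. Select $k$ isolated spikes, and apply Lemma 3 to the points $t_i/\theta^2$ with $N=\lceil n\theta^2\rceil$. The resulting network $w$ has depth at most
$$
C\{\sqrt{k\log(C\beta)}+\log(C\beta k)\}\le L,
$$
provided that $n$ is large and $c_4$ is a small constant independent of $\beta$. Therefore
$$
f(z)=m_\theta(z)+\tfrac12w\big((u_1+\theta v)/\theta^2\big)
$$
belongs to $\mathcal F_L$ and has the same first layer as $m_\theta$.

At each selected spike, $|m-m_\theta|\le1/8$, so adding $1/2$ reduces the squared residual by at least $1/8$. All other residuals are unchanged. By (13), for large $\beta$ and $n$,
$$
G_n(f)\ge\frac k8-2na^2\theta^2-9\log n\ge\frac k8-\frac{2k}{c_3\beta}-9\log n\ge\frac k{16}.
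$$
This proves the lemma. ∎

*Proof of the lower bounds in Theorem 3.* Fix $q$. Consider the depths $L\le c'\sqrt n$ for which $V\ge(\log n)^3$ and
$$
L\le c_1q^{d/2}\qquad\text{or}\qquad\rho\le\eta L/\sqrt n.\tag{14}
$$
Set $\delta=\eta\sqrt{V/n}$. Taking $a_1,c'\le\delta_0/2$ ensures that $\delta\le\delta_0$. Let $\mathcal G=\{f\in\mathcal F_L:D(\mathcal T(f))\le\delta\}$.

Use (8) in the first case of (14) and (7) in the second. In both cases, $\log\mathbb Ee^{\beta\ell_f}\le C_\beta\eta V/n$ on $\mathcal G$. Since $L(L+\log n)\le2V$, Lemma 2 and a union bound give, with probability $1-o(1)$ and for all these depths,
$$
\sup_{f\in\mathcal G}G_n(f)\le(2C_0/\beta+C_\beta\eta)V.
$$

Neither $C_0$ nor $c_*$ depends on $\beta$. We may therefore choose first $\beta$ and then $\eta$ so that the right side is at most $c_*V/(2\log\beta)$. By Lemma 6, $\mathcal G$ then contains no solution for large $n$. Thus, simultaneously for all these depths,
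$$
\underline D_{n,L}\ge\eta\sqrt{\rho^2+L^2/n}.\tag{15}
$$

For (b), take $q=\lceil(L/c_1)^{2/d}\rceil$. The first case of (14) holds, and $V$ has order $nr_{n,L}^2$, which is at least of order $n^{d/(2\alpha+d)}$. So (15) applies.

For (c), take $q=\infty$. Then $\rho=0$, $z\sim\mu$ and $m=m_0$, and (15) applies to every depth in the stated range.

For (d), take $q=\lceil An^{1/(2\alpha+d)}\rceil$ with $A^{\alpha+d/2}\ge a_1/(\eta c_1)$. If $L>c_1q^{d/2}$, then $\eta L/\sqrt n\ge a_1q^{-\alpha}=\rho$. Hence every depth satisfies (14). Since $\rho$ has order $n^{-\alpha/(2\alpha+d)}$, (15) gives the claim. ∎

*Proof of the upper bounds in Theorem 3.* Now use the reference function $m_*=m$. Then $\ell_f$ is bounded, $\mathbb E\ell_f=-\mathcal E(f)$, and $\mathbb E\ell_f^2\le C\mathcal E(f)$. For a small constant $\beta_0>0$,
$$
\mathbb Ee^{\beta_0\ell_f}\le e^{-\beta_0\mathcal E(f)/2},\qquad\mathbb Ee^{-\beta_0\ell_f}\le e^{2\beta_0\mathcal E(f)}.
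$$

By the second bound, $G_n(f_L)\ge-2n\mathcal E(f_L)-C\log n$ with probability at least $1-n^{-2}$. By the first bound and Lemma 2, for any fixed $t$ and with the same probability,
$$
\sup_{f\in\mathcal F_L:\,\mathcal E(f)\ge t}G_n(f)\le-nt/2+CL(L+\log n).
$$
It follows that, with probability $1-o(1)$, every solution at every depth $L\le\sqrt n$ satisfies
$$
\mathcal E(f)\le C\{\mathcal E(f_L)+L(L+\log n)/n\}.
$$
Since $(\log n)^2/n\le Cr_{n,L}^2$, part (a) follows from (4), (5) and Assumption 3. In part (c), take $f_L=m$. ∎

### 3.5 Proof of Proposition 1

Let $\mathcal B\subset\Psi_d$ be an $n^{-1/\alpha}$-net in spectral norm, of cardinality at most $n^C$. Divide $[-1,1]^d$ into $J=\lfloor n^{\gamma/\alpha}\rfloor^d\le n$ equal cubes.

For each $B\in\mathcal B$, group the observations as follows. Every cube containing at least two of the points $B^\top X_i$ forms a block. Among the remaining points, repeatedly remove the closest pair as a block, until at most one point is left.

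Let $W_{ij}=1/(k-1)$ if $i\ne j$ belong to the same block of size $k$, and let $W_{ij}=0$ otherwise. Then $W$ is symmetric, $\|W\|_2\le1$, and $\|W\|_F^2\le2J$. Let $\tilde B$ minimize $T(B)=Y^\top(I-W)Y$ over $\mathcal B$.

Write $Y=\bar m+\zeta$, where $\bar m_i=\mathbb E(Y_i|B^\top X_i)$, and put $Q_B=\bar m^\top(I-W)\bar m\ge0$. Given the projections, the $\zeta_i$ are independent, centered and bounded. Also, $\|(I-W)\bar m\|_2^2\le2Q_B$. Unconditionally, the variables $\zeta_i^2-\epsilon_i^2$ are i.i.d. and bounded, with mean $\Delta(B)$ and variance at most $C\Delta(B)$.

The Hanson–Wright inequality (Rudelson and Vershynin 2013), Hoeffding's inequality and Bernstein's inequality give, with probability $1-o(1)$ and for all $B\in\mathcal B$,
$$
\begin{aligned}
|\zeta^\top W\zeta|&\le C\sqrt J\log n,\\
|2\bar m^\top(I-W)\zeta|&\le Q_B+C\log n,\\
\Big|\sum_i(\zeta_i^2-\epsilon_i^2)-n\Delta(B)\Big|&\le n\Delta(B)/2+C\log n.
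\end{aligned}
$$
Let $B_*$ be a member of $\mathcal B$ nearest to $B_0$. Expanding $T(\tilde B)\le T(B_*)$ yields
$$
n\Delta(\tilde B)\le3n\Delta(B_*)+4Q_{B_*}+C\sqrt J\log n.
$$

Since $|m(x)-f_0(B_*^\top x)|\le\lambda/n$, we have $\Delta(B_*)\le\lambda^2/n^2$. For $B_*$ we also have $|\bar m_i-f_0(B_*^\top X_i)|\le\lambda/n$. Among any $l\ge2$ points of $[-1,1]^d$, two are within distance $Cl^{-1/d}$. Therefore
$$
Q_{B_*}\le1+\tfrac12\sum_{i,j}W_{ij}(\bar m_i-\bar m_j)^2\le C\Big(1+nJ^{-2\alpha/d}+\sum_{l\le J}l^{-2\alpha/d}\Big)\le Cn^{1-2\gamma}\log n.
$$
Finally, $\sqrt J\le n^{1-2\gamma}$. Thus $\Delta(\tilde B)\le Cn^{-2\gamma}\log n$, and Assumption 3 completes the proof. ∎

## 4 Discussion

In the worst case, the first layer of a fixed-width least squares network inherits both the approximation error and the overfitting error of the whole network. It is therefore less accurate than the model allows, at every choice of depth.

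Our overfitting examples let the shape of the noise depend on $x$ while its mean and variance stay constant. Model (2) permits this, and such dependence is what separates the central mean subspace from the central subspace. We do not know whether the same threshold and rate hold when the noise is independent of $x$.

The results concern global minimizers and near minimizers with unrestricted weights, and they make no claim about the networks reached by gradient descent. Extending the rate to growing width by our method would require entropy and memorization bounds that match up to constants as the width grows.

## References

Cook, R. D.; and Li, B. 2002. Dimension reduction for conditional mean in regression. *Ann. Statist.* 30.

Dalalyan, A. S.; Juditsky, A.; and Spokoiny, V. 2008. A new algorithm for estimating the effective dimension-reduction subspace. *JMLR* 9.

Devroye, L. 1982. Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* 12.

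Goldberg, P. W.; and Jerrum, M. R. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Györfi, L.; Kohler, M.; Krzyżak, A.; and Walk, H. 2002. *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Hristache, M.; Juditsky, A.; Polzehl, J.; and Spokoiny, V. 2001. Structure adaptive approach for dimension reduction. *Ann. Statist.* 29.

Kapla, D.; Fertl, L.; and Bura, E. 2022. Fusing sufficient dimension reduction with neural networks. *Comput. Statist. Data Anal.* 168.

Kohler, M.; and Langer, S. 2021. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.

Rice, J. 1984. Bandwidth choice for nonparametric regression. *Ann. Statist.* 12.

Robins, J.; Tchetgen Tchetgen, E.; Li, L.; and van der Vaart, A. 2009. Semiparametric minimax rates. *Electron. J. Stat.* 3.

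Rudelson, M.; and Vershynin, R. 2013. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Shen, Z.; Yang, H.; and Zhang, S. 2020. Deep network approximation characterized by number of neurons. *Commun. Comput. Phys.* 28.

Siegel, J. W. 2023. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24.

Sontag, E. D. 1997. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Comput.* 9.

Stone, C. J. 1982. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tang, Y.; and Li, B. 2024. Belted and ensembled neural network for linear and nonlinear sufficient dimension reduction. arXiv:2412.08961.

Vardi, G.; Yehudai, G.; and Shamir, O. 2022. On the optimal memorization power of ReLU neural networks. *ICLR.*

Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

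Xu, S.; and Yu, Z. 2025. Neural networks perform sufficient dimension reduction. *AAAI.* arXiv:2412.19033.

Yang, X.; and Yang, Y. 2026. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.

Yang, Y. 2024. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.

Yuan, G.; Xu, M.; Kpotufe, S.; and Hsu, D. 2023. Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.
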